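\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionF}{Assumption FQRD}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\1}{\mathbf{1}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\qu}{\mathsf{q}}

\title{Finite-Sample Uniform Inference for Local Wald Estimands\\ with Jumps of Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform confidence bands are a standard way to report distributional effects in regression discontinuity and kink designs. The general theory of Chiang, Hsu and Sasaki (2019) justifies them asymptotically, at a fixed distribution, when the first-stage jump is nonzero and the estimand is Hadamard differentiable. We remove these requirements from the coverage guarantee at no first-order cost in width. For an arbitrary functional, we construct a band that is valid at every sample size over a smoothness class, and is asymptotically equal to the delta-method band where the functional is differentiable. For quantile treatment effects in fuzzy designs, we give a polynomial-time band that is valid for every jump size and every outcome distribution. At smooth distributions it matches the delta-method band as soon as the ratio of the jump to its standard error diverges, however slowly. With a suitable bandwidth its width has the optimal order in both the sample size and the jump.

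\smallskip\noindent
{\bf Keywords:} finite-sample inference, local Wald estimator, quantile, regression discontinuity design, regression kink design, weak identification

\smallskip\noindent
{\bf JEL Codes:} C12, C14, C21
\end{abstract}

\section{Introduction}

Regression discontinuity designs (RDD) and regression kink designs identify causal effects through ratios of jumps at a cutoff. The effect is often a curve, a leading case being the quantile treatment effect for compliers in a fuzzy RDD. One then wants a band that covers the whole curve.

Chiang, Hsu and Sasaki (2019; henceforth CHS) supply such bands for a general class of local Wald estimands. Their Theorems 1 and 2 give a Gaussian limit for the plug-in estimator and a multiplier bootstrap for that limit. The guarantee is asymptotic and refers to one fixed distribution. It also rests on their Assumption 2, under which the denominator is bounded away from zero and the operators defining the estimand are Hadamard differentiable. For quantile effects, this excludes weak first stages and outcomes with mass points or gaps.

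The two familiar remedies do not settle the matter. Anderson--Rubin inversion, as in Section 7.2 of CHS, requires the hypothesized effect to determine the underlying Wald ratios. A quantile effect does not determine the two complier distributions, so an infinite-dimensional and possibly weakly identified nuisance parameter remains. Projection of a joint confidence set eliminates that parameter, but widens the band at first order even in regular cases.

This paper shows that robustness need not cost any width at first order. There are three results.
\begin{enumerate}
\item For \emph{any} functional of the one-sided regression limits, there is a band around the CHS estimator whose coverage is at least nominal in every finite sample (Theorem \ref{t:valid}). Under differentiability, the ratio of its width to that of the CHS band tends to one (Theorem \ref{t:exact}). The CHS condition $nh^2\to\infty$ on the bandwidth $h$ is also relaxed to $nh\to\infty$.
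\item For the fuzzy quantile RDD, an explicit algorithm is valid in finite samples for all outcome distributions, all values of the running variable and all jumps $\pi>0$. At smooth distributions it has the delta-method width whenever $\pi_n\sqrt{nh}\to\infty$, with no logarithmic margin (Theorem \ref{t:alg}).
\item With polynomial order $p$ and $h\asymp n^{-1/(2p+3)}$, a bandwidth that CHS exclude, the algorithm has width $O_p(n^{-(p+1)/(2p+3)}/\pi_n)$ at smooth distributions whenever this rate tends to zero. No valid band improves on the rate, and no valid band can be guaranteed to shrink for smaller jumps (Theorem \ref{t:lower}).
\end{enumerate}

The finite-sample statements require the researcher to specify smoothness bounds in the running variable. Some such restriction is unavoidable (Kamat, 2018; Bertanha and Moreira, 2020). The bounds may grow slowly with $n$, in which case every fixed smooth distribution eventually satisfies them.

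Section \ref{s:lit} reviews earlier work. Section \ref{s:over} describes the method for the fuzzy quantile RDD. Section \ref{s:gen} contains the main results, Section \ref{s:ext} two extensions, and Section \ref{s:sum} a summary. Proofs are in the appendix.

\section{Relation to the Literature}\label{s:lit}

{\bf Literature on Quantile Effects in Local Designs:}
Frandsen, Fr\"olich and Melly (2012) identify complier quantile effects. CHS combine this with the bias correction of Calonico, Cattaneo and Titiunik (2014), and Qu and Yoon (2019) treat sharp designs. Recent work covers distribution-valued outcomes (Van Dijcke, 2025), distances between distributions (Schindl and Wasserman, 2026) and covariates (Ma, Sasaki and Yu, 2026). The bands in these papers are asymptotic and rely on linearization.

{\bf Literature on Weak Jumps and Smoothing Bias:}
Feir, Lemieux and Marmer (2016) study weak jumps, and Armstrong and Koles\'ar (2018) develop inference under explicit bias bounds. The closest result for fuzzy designs is due to Noack and Rothe (2024). Their sets are asymptotically honest at any jump size and equivalent to delta-method intervals under strong identification. Their parameter is a scalar ratio of mean jumps, so their moment condition involves no unknown quantile. Ishihara, Sawada and Yata (2025) give finite-sample intervals for mean effects with bounded outcomes.

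{\bf Literature on Density-Free Quantile Bands:}
Chernozhukov, Fern\'andez-Val, Melly and W\"uthrich (2020) allow arbitrary outcomes by projecting joint bands for two distribution functions. Projection is conservative. At one quantile, with independent and equally precise estimates, projecting a joint 95\% square gives $2\times2.236/(1.960\sqrt2)\approx1.61$ times the Wald width. In a different model, Feng, Zhu and Chen (2026) invert estimating equations and obtain asymptotically exact bands for each counterfactual quantile function, assuming positive densities.

{\bf Literature on Two-Step Calibration:}
Maximizing over a preliminary confidence set is the method of Berger and Boos (1994); see also Dufour (2006). Romano and Wolf (2000) use this kind of construction to combine finite-sample validity with efficiency for a bounded mean, and discuss generalizations. Their paper is the closest precedent for our general theorem. Chaudhuri and Zivot (2011) project an efficient score over a preliminary set, an idea that our algorithm borrows. Woutersen and Ham (2013) treat irregular functions of a finite-dimensional parameter by projection.

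We add two ingredients. The first is a preliminary set that controls oscillations at all scales, so that Hadamard differentiability alone suffices. The second is a rule that assigns each candidate distribution its own preliminary level. The rule is in the spirit of Lepski (1990). It replaces the usual requirement that this level vanish ``slowly enough,'' which cannot be implemented when the jump size and the modulus of differentiability are unknown.

\section{An Overview}\label{s:over}

Throughout the paper, the cutoff is zero and probabilities are conditional on the running variables $X_i=x_i$. The nominal coverage is $1-\lambda$, and $\|\cdot\|$ is the supremum norm.

In the fuzzy quantile RDD, the pairs $V_i=(Y_i,D_i)\in\R\times\{0,1\}$ of outcome and treatment are independent. Write $H_i(y,d)=\Pr(Y_i\le y,D_i=d)$, and let $\mu_\pm(y,d)$ be the one-sided limits of $\Pr(Y\le y,D=d\mid X=x)$ at the cutoff. The identification result of Frandsen, Fr\"olich and Melly (2012) reads
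\begin{equation}\label{e:id}
(2d-1)\{\mu_+(y,d)-\mu_-(y,d)\}=\pi F_d(y),\qquad y\in(-\infty,\infty].
\end{equation}
Here $\pi\in(0,1]$ is the complier share and $F_d$ is the complier outcome distribution under treatment status $d$. Let $Q_d(\theta)=\inf\{y:F_d(y)\ge\theta\}$. The target is $\tau=Q_1-Q_0$, mainly on $\Theta=[a,1-a]$ for some $a\in(0,1/2)$.

Let $I_\pm$ index the observations in the windows to the right and left of the cutoff. Their sizes are $N_\pm$, and $N=N_++N_-$. Local polynomial fitting gives
\[
\hat\mu_\pm(y,d)=\pm\sum_{i\in I_\pm}w_i\1\{Y_i\le y,D_i=d\},\qquad \sum_{i\in I_\pm}w_i=\pm1,
\]
with weights that depend only on the running variables. Put $\sigma^2=\sum_iw_i^2$ and $\bar w=\max_i|w_i|$. The researcher specifies numbers $b$ and $\delta$ such that
\begin{equation}\label{e:model}
\|E\hat\mu_\pm-\mu_\pm\|\le b,\qquad \|H_i-H_{i'}\|\le\delta\quad\text{for $i,i'$ in the same window}.
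\end{equation}
Such numbers follow from bounds on derivatives in $x$; see Remark \ref{r:prim}. We assume nothing about regularity in $y$.

Define $\hat\pi=\sum_iw_iD_i$ and
\[
\hat m_d(y,\theta)=(2d-1)\sum_iw_i\1\{D_i=d\}(\1\{Y_i\le y\}-\theta),
\]
which estimates $m_d(y,\theta)=\pi\{F_d(y)-\theta\}$. Let $\hat Q_d(\theta)=\inf\{y:\hat m_d(y,\theta)\ge0\}$, with infinite values replaced by zero. When $\hat\pi>0$, the CHS estimator is $\hat\tau=\hat Q_1-\hat Q_0$.

Suppose for a moment that the $Q_d$ are differentiable, and let $l_d=Q_d'(\theta)$. To first order, $l_1\hat m_1(q_1,\theta)-l_0\hat m_0(q_0,\theta)$ depends on $q=(q_0,q_1)$ only through $q_1-q_0$. Projecting a test based on it therefore loses nothing. We replace the derivatives by difference quotients, which always exist and have distribution-free confidence intervals. To allow for atoms we use left limits, and define for a pair of functions $z=(z_0,z_1)$
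\[
\Psi(z;q,l,\theta)=\max\{l_1z_1(q_1-,\theta)-l_0z_0(q_0,\theta),\ l_0z_0(q_0-,\theta)-l_1z_1(q_1,\theta)\}.
\]

The step of the quotient and the preliminary level are tied to the unknown strength $\pi/\sigma$. Partition $(0,1]$ into $\Pi_1=(0,4\sigma)\cap(0,1]$ and $\Pi_j=[2^j\sigma,2^{j+1}\sigma)\cap(0,1]$ for $j\ge2$. Set
\begin{gather*}
\alpha_j=\frac{\lambda}{4j+4},\qquad \kappa_j=a2^{-j/2},\qquad \zeta_j=\sqrt{8\log(8/\alpha_j)},\qquad \xi_j=\log\frac{8N+4}{\alpha_j},\\
R_j=2\sigma\zeta_j+4b,\qquad \epsilon_j=\delta+\frac{\zeta_j}{\sqrt{\min(N_+,N_-)}},\qquad \eta_j=\sigma\sqrt{2\epsilon_j\xi_j}+2\bar w\xi_j .
\end{gather*}

\begin{algorithm}[A Finite-Sample Band for the Fuzzy Quantile RDD]\label{alg}
${}$
\begin{enumerate}[Step 1.]
\item Keep each $j$ for which $[\hat\pi-R_j,\hat\pi+R_j]$ meets $\Pi_j$. Carry out Steps 2--4 for each such $j$.
\item For $\theta\in(0,1)$, let
\[
\mathcal I_{dj}(\theta)=\big\{q\in\R:\ \inf\{y:\hat m_d(y,\theta)\ge-R_j\}\le q\le\sup\{y:\hat m_d(y,\theta)\le R_j\}\big\}.
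\]
For $\theta\in\Theta$, let $\mathcal L_{dj}(\theta)$ consist of the nonnegative numbers $(q-q')/(2\kappa_j)$ with $q\in\mathcal I_{dj}(\theta+\kappa_j)$ and $q'\in\mathcal I_{dj}(\theta-\kappa_j)$.
\item Keeping the weights fixed, draw each $V_i^*$ independently from the empirical distribution of the window containing $i$. Compute $Z^*=\hat m^*-E^*\hat m^*$ and
\[
T_j^*=\sup\big\{\Psi(Z^*;q,l,\theta)+(l_0+l_1)(4b+2\eta_j):\ \theta\in\Theta,\ q_d\in\mathcal I_{dj}(\theta),\ l_d\in\mathcal L_{dj}(\theta)\big\}.
\]
Repeat this $B$ times. Let $\hat c_j$ be the $B_j$-th smallest value, where $B_j=\lceil(B+1)(1-\lambda+4\alpha_j)\rceil$, and let $\hat c_j=\infty$ if $B_j>B$.
\item For $\theta\in\Theta$, accept $q\in\mathcal I_{0j}(\theta)\times\mathcal I_{1j}(\theta)$ if $\Psi(\hat m;q,l,\theta)\le\hat c_j$ for some $l\in\mathcal L_{0j}(\theta)\times\mathcal L_{1j}(\theta)$. For $\theta\notin\Theta$, accept every $q$ in this rectangle.
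\item Report the convex hull $\mathcal B(\theta)$ of the differences $q_1-q_0$ accepted for some kept $j$.
\end{enumerate}
\end{algorithm}

\begin{remark}
The algorithm takes time polynomial in $N$ and $B$. There are $O(\log N)$ nonempty cells $\Pi_j$. The function $\Psi$ depends on $q_d$ only through its position among the observed outcomes, and is convex in $l$ and in $\theta$ separately. The intervals in Step 2 change at $O(N)$ values of $\theta$. The constants are chosen for short proofs, and the band may be much wider than the CHS band in samples of moderate size.
\end{remark}

\section{A Unified Framework}\label{s:gen}

\subsection{The General Framework}

Now let the $V_i$ be independent random vectors with laws $P_i$, and let $\T$ be the disjoint union of index sets $\T_+$ and $\T_-$. Each $t\in\T_\pm$ labels a function $g_t$, and $\mu(t)$ is the $v$-th derivative of $E[g_t(V)\mid X=x]$ at $0^\pm$. It is estimated by
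\[
\hat\mu(t)=\sum_iw_i(t)g_t(V_i),
\]
where the weights are bounded, nonrandom and zero outside $I_\pm$. The estimand and the estimator are
\[
\tau=\Phi(\mu),\qquad\hat\tau=\Phi(\hat\mu),
\]
where $\Theta$ is any set and $\Phi:\ell^\infty(\T)\to\R^\Theta$ is \emph{any} map. The local Wald estimands of CHS correspond to
\[
\Phi(\mu)=\Upsilon\left(\frac{\phi(\mu_{1+})-\phi(\mu_{1-})}{\psi(\mu_{2+})-\psi(\mu_{2-})}\right),
\]
where $\mu_{1\pm}$ and $\mu_{2\pm}$ are blocks of $\mu$. Where this formula is undefined, $\Phi$ may be assigned any value.

Let $\mathcal G=\{g_t\}$ have a finite envelope $\bar g\ge1$, and put $\mathcal G_2=\mathcal G\cup\{gg':g,g'\in\mathcal G\}$. A model $\mathcal P_n$ is a known collection of pairs $P=((P_i)_i,\mu)$.

\begin{assumption}[Model]\label{a:model}
Every $P\in\mathcal P_n$ satisfies:
(i) $\|E_P\hat\mu-\mu\|\le b_n$;
(ii) $|P_ig-P_{i'}g|\le\delta_n$ for $g\in\mathcal G_2$ and $i,i'$ in the same window;
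(iii) $P_i[\bar g^2\1\{\bar g>N^{1/8}\}]\le\delta_n$ for $i\in I_+\cup I_-$.
\end{assumption}

Part (iii) is automatic for indicator functions. Nothing is required of the denominator or of $\phi$, $\psi$ and $\Upsilon$.

\subsection{The Calibrated Band}\label{s:band}

Fix a known scale $\sigma_n>0$, such as $(nh^{1+2v})^{-1/2}$. Let $\nu_P=(\hat\mu-E_P\hat\mu)/\sigma_n$, and let $\varrho_P(s,t)$ be the standard deviation of $\nu_P(s)-\nu_P(t)$ under $P$. For a nonnegative statistic $S$, write $\qu_P(S;u)=\inf\{c\ge0:P(S>c)\le1-u\}$. Probabilities of nonmeasurable events are outer probabilities. These are continuous along increasing unions, so $P(S>\qu_P(S;u))\le1-u$ always holds.

The preliminary tests use the statistics
\begin{gather*}
S_0(P)=\max_\pm\sup_{g\in\mathcal G_2\cup\{\bar g^2\}}\Big|\frac1{N_\pm}\sum_{i\in I_\pm}\{g(V_i)-P_ig\}\Big|,\qquad S_1(P)=\|\nu_P\|,\\
S_j(P)=\sup\{|\nu_P(s)-\nu_P(t)|:\varrho_P(s,t)\le4^{-j}\},\quad j\ge2.
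\end{gather*}
Fix any $\beta\in(0,\lambda)$, and let $\beta_k=2^{-k}\beta$ for $k\ge1$. Define a set of samples and a radius by
\begin{align*}
A_k(P)&=\{S_j(P)\le\qu_P(S_j(P);1-2^{-j-1}\beta_k)\text{ for all }j\ge0\},\\
c_k(P)&=\qu_P(\|\hat\tau-\tau(P)\|;1-\lambda+\beta_k).
\end{align*}
As $k$ increases, $A_k(P)$ grows and $c_k(P)$ does not. Also $P(A_k(P)^c)\le\beta_k$. Write $P'\sim_kP$ when $A_k(P')\cap A_k(P)\ne\emptyset$, that is, when some sample is compatible with both.

Let $k(P)$ be the largest $k\in\{2,\dots,n\}$ such that
\begin{equation}\label{e:rule}
c_k(P)\le(1+1/k)\,c_k(P')\quad\text{for all }P'\in\mathcal P_n\text{ with }P'\sim_kP,
\end{equation}
and let $k(P)=1$ if there is none. Thus little error is spent on the preliminary test of $P$ when mistaking a neighbor for $P$ would hardly widen the band. The number $k(P)$ is not random. Call $P$ \emph{retained} if the sample lies in $A_{k(P)}(P)$. The band is $\hat\tau\pm\hat c$, where
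\[
\hat c=\sup\{c_{k(P)}(P):P\in\mathcal P_n\text{ is retained}\},\qquad\sup\emptyset=0.
\]

\begin{theorem}[Finite-Sample Coverage]\label{t:valid}
Under Assumption \ref{a:model}, for every $\Phi$ and every $n$,
\[
\sup_{P\in\mathcal P_n}P\big(\|\hat\tau-\tau(P)\|>\hat c\big)\le\lambda .
\]
\end{theorem}

See Appendix \ref{p:main} for the short proof. The substance lies in the next result, which shows that the same band is not conservative in regular cases.

\subsection{Weak Convergence and Asymptotic Exactness}

A class of functions is of VC type if its $L_2(Q)$ covering numbers, at $\epsilon$ times the norm of the envelope, are at most $(C_1/\epsilon)^{C_2}$ for all probability measures $Q$ and $\epsilon\le1$.

\begin{assumption}[Weights and Function Class]\label{a:design}
Let $\omega_t(i)=\sqrt N\,w_i(t)/\sigma_n$.
(i) $N\to\infty$ and $\liminf N_\pm/N>0$.
(ii) The classes $\{\omega_t\}$ and $\mathcal G$ are of VC type, with envelopes a constant and $\bar g$ respectively, and with all constants free of $n$. The classes $\{\omega_tg_t\}$ and $\mathcal G$ are pointwise measurable.
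(iii) $N^{-1}\sum_i\omega_s(i)\omega_t(i)\to\Omega(s,t)$ uniformly in $(s,t)$.
\end{assumption}

The next assumption concerns only the sequence $P_n\in\mathcal P_n$ at which the width is evaluated. It does not restrict the rest of the model. Let $\mu_n$ be the value of $\mu$ under $P_n$, and let $\bar P_{n\pm}$ be the average of the laws in $I_\pm$.

\begin{assumption}[Regular Sequence]\label{a:reg}
(i) $\bar P_{n\pm}g$ converges to a limit $P_{0\pm}g$ uniformly in $g\in\mathcal G_2$, and $\limsup\bar P_{n\pm}\bar g^2<\infty$.

Let $\G$ be the centered Gaussian process with covariance $\Omega(s,t)\{P_{0\pm}(g_sg_t)-P_{0\pm}g_s\,P_{0\pm}g_t\}$ on $\T_\pm$, and zero covariance across the two sides. Let $\varrho$ be its standard deviation pseudometric, and let $\mathbb C$ be the space of bounded, uniformly $\varrho$-continuous functions on $\T$.

(ii) There are numbers $r_n>0$ and a continuous map $L:\mathbb C\to\ell^\infty(\Theta)$ such that
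\[
\|r_n\{\Phi(\mu_n+\sigma_nz_n)-\Phi(\mu_n)\}-L(z)\|\to0\quad\text{whenever }\|z_n-z\|\to0\text{ and }z\in\mathbb C.
\]
\end{assumption}

\begin{theorem}[Asymptotic Exactness]\label{t:exact}
Let Assumptions \ref{a:model}--\ref{a:reg} hold with $\delta_n\to0$ and $b_n=o(\sigma_n)$. Then $r_n(\hat\tau-\tau)\leadsto L(\G)$ under $P_n$. Suppose also that $L$ is linear and that $L(\G)$ is not almost surely zero. Let $\mathcal C_\lambda$ be the $(1-\lambda)$-quantile of $\|L(\G)\|$. Then
\[
r_n\hat c\overset{p}{\to}\mathcal C_\lambda\qquad\text{and}\qquad P_n(\|\hat\tau-\tau\|>\hat c)\to\lambda.
\]
\end{theorem}

See Appendix \ref{p:main} for a proof. At a fixed distribution with $\sigma_n\to0$, Assumption \ref{a:reg}(ii) holds with $r_n=1/\sigma_n$ and linear $L$ if $\Phi$ is Hadamard differentiable tangentially to $\mathbb C$. By the chain rule, this is what Assumption 2 of CHS provides when its unspecified tangent spaces contain the directions induced by $\mathbb C$. The CHS band then has center $\hat\tau$ and half-width $(\mathcal C_\lambda+o_p(1))/r_n$, so the two bands agree to first order. Our band does not use $r_n$ or $L$.

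\begin{remark}\label{r:prim}
Lemma \ref{l:design} verifies Assumption \ref{a:design} for the CHS estimators, including index-dependent bandwidths, when $h\to0$ and $nh\to\infty$. For Assumption \ref{a:model}, suppose that on each side of the cutoff $M$ bounds
\begin{itemize}
\item the $(p+1)$-th derivatives of $E[g\mid X=x]$ for $g\in\mathcal G$,
\item the first derivatives of $E[g\mid X=x]$ for $g\in\mathcal G_2$, and
\item $E[\bar g^{2+\epsilon}\mid X=x]$ for some $\epsilon>0$.
\end{itemize}
(CHS state the last condition in integrated form.) Taylor's theorem and Markov's inequality then allow
\[
b_n=\frac{M}{(p+1)!}\sup_t\sum_i|w_i(t)||x_i|^{p+1}=O\big(M\sigma_n\sqrt{nh^{2p+3}}\big),\qquad\delta_n=O(Mh+MN^{-\epsilon/8}).
\]
Hence $b_n=o(\sigma_n)$ under the CHS condition $nh^{2p+3}\to0$. We still have $b_n=o(\sigma_n)$ and $\delta_n\to0$ if $M=M_n$ diverges slowly, at a rate that can be computed from $n$, $h$, $p$ and $\epsilon$.
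\end{remark}

\subsection{Fuzzy Quantile RDD Revisited}\label{s:fqrd}

Return to Section \ref{s:over}. Here $\mathcal G$ consists of the functions $\1\{Y\le y,D=d\}$, we take $\sigma_n=\sigma$, and Assumption \ref{a:model} reduces to (\ref{e:model}). The strength of the first stage is $\rho=\pi/\sigma$. Under a continuous design, $\rho\asymp\pi\sqrt{nh}$. For $z\in\ell^\infty(\T)$ put
\[
J_dz(y,\theta)=(2d-1)\big[z_+(y,d)-z_-(y,d)-\theta\{z_+(\infty,d)-z_-(\infty,d)\}\big],
\]
so that $m_d=J_d\mu$ and $\hat m_d=J_d\hat\mu$.

\begin{assumptionF}
(i) $F_0$ and $F_1$ do not depend on $n$. For some $\varepsilon>0$, each $F_d$ has a positive continuous density $f_d$ on $\mathcal Y_d=[Q_d(a)-\varepsilon,Q_d(1-a)+\varepsilon]$.
(ii) Assumption \ref{a:reg}(i) holds, and $y\mapsto P_{0\pm}\1\{Y\le y,D=d\}$ is continuous on $\mathcal Y_d$.
(iii) $\rho_n\to\infty$.
(iv) $L(\G)$ is not almost surely zero, where
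\begin{equation}\label{e:L}
L(z)(\theta)=Q_0'(\theta)J_0z(Q_0(\theta),\theta)-Q_1'(\theta)J_1z(Q_1(\theta),\theta).
\end{equation}
\end{assumptionF}

\begin{corollary}[Fuzzy Quantile RDD]\label{c:fqrd}
Let (\ref{e:id}), (\ref{e:model}) and Assumptions \ref{a:design} and FQRD hold, with $\delta\to0$ and $b=o(\sigma)$. Then the conclusions of Theorem \ref{t:exact} hold with $r_n=\rho_n$ and $L$ given by (\ref{e:L}).
\end{corollary}

The radius $\hat c$ is a supremum over an infinite-dimensional model, and we have no general method for computing it. For this design, Algorithm \ref{alg} is a computable replacement. Set $Q_d(u)=-\infty$ for $u\le0$ and $Q_d(u)=\infty$ for $u\ge1$, and define
\[
\mathcal W(\theta,e)=[Q_1(\theta-e)-Q_0(\theta+e),\ Q_1(\theta+e)-Q_0(\theta-e)],\qquad\Lambda=\sqrt{\log\log(16+\rho)}.
\]

\begin{theorem}[The Computable Band]\label{t:alg}
Let (\ref{e:id}) and (\ref{e:model}) hold.
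\begin{enumerate}[(i)]
\item For all $n$, $B$, $\pi$, $F_0$ and $F_1$,
\[
\Pr\big(\tau(\theta)\in\mathcal B(\theta)\text{ for all }\theta\in(0,1)\big)\ge1-\lambda.
\]
\item Let $b\le K\sigma$ and $\epsilon>0$. There is $C=C(K,\epsilon,\lambda)$ such that, with probability at least $1-\epsilon$, $\mathcal B(\theta)\subset\mathcal W(\theta,C\Lambda/\rho)$ for all $\theta\in(0,1)$.
\item Let Assumptions \ref{a:design} and FQRD hold, with $f_d$ H\"older continuous on $\mathcal Y_d$, $\delta\log N\to0$ and $B\to\infty$. If $b=O(\sigma)$, the maximal width of $\mathcal B$ on $\Theta$ is $O_p(1/\rho_n)$. If $b=o(\sigma)$, the endpoints of $\mathcal B(\theta)$ are
\[
\hat\tau(\theta)\pm\mathcal C_\lambda/\rho_n+o_p(1/\rho_n)\quad\text{uniformly on }\Theta,
\]
and the probability of covering $\tau$ on $\Theta$ tends to $1-\lambda$.
\end{enumerate}
\end{theorem}

Proofs are in Appendices \ref{p:cor} and \ref{p:alg}. Parts (i) and (ii) allow a discrete running variable, discrete outcomes and arbitrarily weak jumps.

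\section{Extensions}\label{s:ext}

\subsection{Optimal Width and the Smallest Informative Jump}

Let $\mathcal S(M)$ be the set of fuzzy designs satisfying (\ref{e:id}) in which the first and $(p+1)$-th derivatives of $x\mapsto\Pr(Y\le y,D=d\mid X=x)$ are bounded by $M$ on each side of the cutoff. Put $h_*=n^{-1/(2p+3)}$.

For any $(\pi,F_0,F_1)$, define a benchmark in $\mathcal S(M)$ as follows. Compliers, always-takers and never-takers have shares $\pi$, $(1-\pi)/2$ and $(1-\pi)/2$ at every $x$. The outcome is $Y=Q_D(U)$, where $U$ is uniform on $(0,1)$ and independent of $X$ and of the type.

\begin{theorem}[Lower Bound]\label{t:lower}
Suppose that at most $C_0nh_*$ of the $x_i$ lie in $[-h_*,h_*]$, and let $\epsilon>0$. There is $c=c(a,p,M,C_0,\epsilon)>0$ with the following property. Let $\mathcal A$ be any interval-valued band with coverage at least $1-\lambda$ on $\mathcal S(M)$. Then, for every $(\pi,F_0,F_1)$ and $\theta\in\Theta$, under the benchmark,
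\[
\Pr\Big(\mathcal A(\theta)\supset\mathcal W\big(\theta,\ c\min\{1,h_*^{p+1}/\pi\}\big)\Big)\ge1-2\lambda-\epsilon .
\]
\end{theorem}

A proof is in Appendix \ref{p:lower}. To interpret the bound, take $\lambda<1/2$, a continuous design and $h\asymp h_*$, so that $b\asymp\sigma\asymp h_*^{p+1}$. For smooth outcome distributions, Theorems \ref{t:alg}(iii) and \ref{t:lower} give the same order $h_*^{p+1}/\pi_n$. At such benchmarks a valid band can shrink if and only if $\pi_nn^{(p+1)/(2p+3)}\to\infty$, and Algorithm \ref{alg} shrinks whenever this is possible. For arbitrary $F_0$ and $F_1$ and $\pi\ge h_*^{p+1}$, Theorem \ref{t:alg}(ii) matches the bound up to a factor of order $\Lambda$ in the second argument of $\mathcal W$. By contrast, the CHS condition $nh^{2p+3}\to0$ makes their band wider than the optimal order by a diverging factor, even for a fixed jump.

\subsection{Directionally Differentiable Estimands}

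When $L$ is nonlinear, the standard bootstrap is generally inconsistent (Fang and Santos, 2019). The calibrated band remains valid by Theorem \ref{t:valid}, and its width can still be bounded.

\begin{corollary}\label{c:dir}
Let Assumptions \ref{a:model}--\ref{a:reg} hold with $\delta_n\to0$ and $b_n=o(\sigma_n)$. Then
\[
r_n\hat c\le\sup_{z\in\mathbb C}\qu\big(\|L(\G+z)-L(z)\|;1-\lambda+\beta\big)+o_p(1).
\]
\end{corollary}

As an example, take the $L_2(\Theta)$ norm of the quantile effect under Assumption FQRD. This is a trimmed version of the distance studied by Schindl and Wasserman (2026). If $\tau\ne0$ and the limit is nondegenerate, Theorem \ref{t:exact} gives an asymptotically exact interval. If $\tau=0$, the triangle inequality bounds the supremum above by the $(1-\lambda+\beta)$-quantile of the $L_2(\Theta)$ norm of $L(\G)$, with $L$ as in (\ref{e:L}).

\section{Summary}\label{s:sum}

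In the CHS framework, a strong first stage and differentiability are not needed for coverage, and dropping them costs nothing at first order when they do hold. For the fuzzy quantile RDD, a polynomial-time band achieves this and also attains the optimal order of width.

Some limitations remain. The general band comes without an algorithm. The weights may not depend on the outcomes. For irregular outcome distributions, the factor $\Lambda$ separates our upper and lower bounds. Finally, the results are theoretical: we report no simulations, and sharper constants in Algorithm \ref{alg} would be desirable for applications.

\appendix
\section{Mathematical Appendix}

The constant $C$ may change from line to line. Besides symmetrization, the inequalities of L\'evy and Dudley, and the extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1), we use the following facts.

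\begin{enumerate}[(F1)]
\item Sums and products of VC type classes are of VC type (Chernozhukov, Chetverikov and Kato, 2014, Lemma A.6 and Corollary A.1).
\item Let $f_{ni}(t)$ be row-wise independent processes generated by pointwise measurable VC type classes, with constants free of $n$ and envelopes $F_{ni}$. Then $E\|\sum_i(f_{ni}-Ef_{ni})\|\le C(\sum_iEF_{ni}^2)^{1/2}$. Suppose further that $\sum_iEF_{ni}^2=O(1)$, that the envelopes satisfy the Lindeberg condition, and that both the covariance function of the sum and $\sum_iE\{f_{ni}(s)-f_{ni}(t)\}^2$ converge uniformly. Then the centered sum converges weakly to a tight Gaussian process (Pollard, 1990, Sections 7 and 10).
\item The norm of a nonzero tight centered Gaussian element has a continuous distribution function that is strictly increasing on $[0,\infty)$ (Davydov, Lifshits and Smorodina, 1998, Theorem 11.1; the support starts at zero by tightness).
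\item Consider a sum of independent centered variables, each bounded by $\bar w$, with total variance at most $s^2$. It exceeds $s\sqrt{2\xi}+\bar w\xi/3$ with probability at most $e^{-\xi}$ (Boucheron, Lugosi and Massart, 2013, Theorem 2.10).
\end{enumerate}

\subsection{Auxiliary Lemmas for the General Result}

\begin{lemma}\label{l:clt}
Let Assumptions \ref{a:model}(ii)--(iii) and \ref{a:design} hold with $\delta_n\to0$. Then $\sup_{P\in\mathcal P_n}E_PS_0(P)\to0$. Along any sequence satisfying Assumption \ref{a:reg}(i), $\nu_{P_n}\leadsto\G$ and $\varrho_{P_n}\to\varrho$ uniformly. Moreover, $(\T,\varrho)$ is totally bounded, $\G\in\mathbb C$ almost surely, and
\begin{equation}\label{e:dud}
E\sup_{\varrho(s,t)\le\epsilon}|\G(s)-\G(t)|\le C\epsilon^{3/4},\qquad0<\epsilon\le1.
\end{equation}
\end{lemma}

\begin{proof}
Split each function in $S_0$ according to whether $\bar g\le N^{1/8}$. The truncated class is of VC type and is bounded by $N^{1/4}$. By (F2) and Assumption \ref{a:model}(iii), $E_PS_0(P)\le CN^{-1/4}+4\delta_n$.

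Next apply (F2) to $f_{ni}(t)=N^{-1/2}\omega_t(i)g_t(V_i)$, with envelopes $CN^{-1/2}\bar g(V_i)$. The sum of the second moments of the envelopes is bounded by Assumption \ref{a:reg}(i), and the Lindeberg sum is eventually at most $C\delta_n$. Also $|P_ig-P_{0\pm}g|\le\delta_n+o(1)$ uniformly in $i\in I_\pm$ and $g\in\mathcal G_2$. With Assumption \ref{a:design}(iii), this gives uniform convergence of the centered and uncentered second moments. Hence $\nu_{P_n}\leadsto\G$ and $\varrho_{P_n}\to\varrho$ uniformly.

Finally, $\varrho_{P_n}(s,t)$ is at most the $L_2$ distance between $\omega_sg_s$ and $\omega_tg_t$ when $i$ is uniform on $I_+\cup I_-$ and $V\sim P_i$. The covering numbers of $\varrho_{P_n}$ are therefore polynomial, uniformly in large $n$, and the same holds for the uniform limit $\varrho$. Dudley's inequality gives uniformly continuous paths and the bound $C\epsilon\sqrt{1+\log(1/\epsilon)}$, which implies (\ref{e:dud}).
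\end{proof}

\begin{lemma}\label{l:nb}
Let Assumptions \ref{a:model} and \ref{a:design} hold with $\delta_n\to0$ and $b_n=o(\sigma_n)$. Let $P_n$ satisfy Assumption \ref{a:reg}(i), and let $P_n'\sim_kP_n$ for a fixed $k$. Then $P_n'$ satisfies Assumption \ref{a:reg}(i) with the same limits. Furthermore, every subsequence of $z_n=(\mu_n'-\mu_n)/\sigma_n$ has a further subsequence that converges uniformly to an element of $\mathbb C$.
\end{lemma}

\begin{proof}
For each $n$, fix one sample in $A_k(P_n)\cap A_k(P_n')$. By Lemma \ref{l:clt} and Markov's inequality, the thresholds for $S_0(P_n)$ and $S_0(P_n')$ tend to zero. The triangle inequality at the fixed sample gives $|\bar P'_{n\pm}g-\bar P_{n\pm}g|\to0$ uniformly over $\mathcal G_2\cup\{\bar g^2\}$. This proves the first claim. Lemma \ref{l:clt} now applies to both sequences, with the same $\G$.

At the fixed sample, $z_n=\nu_{P_n}-\nu_{P_n'}+O(b_n/\sigma_n)$. The thresholds for $S_1$ are bounded by weak convergence, so $z_n$ is bounded. Fix $j\ge2$. For large $n$,
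\[
\{\varrho\le4^{-j}/2\}\subset\{\varrho_{P_n}\le4^{-j}\}\subset\{\varrho\le2\cdot4^{-j}\},
\]
and likewise for $P_n'$. By the second inclusion, the portmanteau theorem, (\ref{e:dud}) and Markov's inequality, both thresholds for $S_j$ have limit superior at most $C2^j4^{-3j/4}/\beta_k$. The first inclusion then gives
\[
\limsup_n\sup_{\varrho(s,t)\le4^{-j}/2}|z_n(s)-z_n(t)|\le C2^{-j/2}/\beta_k .
\]
Choose a subsequence along which $z_n$ converges on a countable dense subset of $(\T,\varrho)$. By the last display and total boundedness, this subsequence is uniformly Cauchy and its limit is uniformly $\varrho$-continuous.
\end{proof}

\subsection{Proofs of Theorems \ref{t:valid} and \ref{t:exact} and Corollary \ref{c:dir}}\label{p:main}

\begin{proof}[Proof of Theorem \ref{t:valid}]
Let $k=k(P)$. If $P$ is retained, then $\hat c\ge c_k(P)$. Noncoverage therefore implies either $A_k(P)^c$ or $\|\hat\tau-\tau(P)\|>c_k(P)$. These events have probabilities at most $\beta_k$ and $\lambda-\beta_k$.
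\end{proof}

\begin{proof}[Proof of Theorem \ref{t:exact}]
{\bf Step 1: a deterministic alternative.}
Fix $k\ge2$, and suppose that the sample lies in $A_k(P_n)$. Let $P'$ be retained, and write $k'=k(P')$. We claim that
\begin{equation}\label{e:alt}
\text{either}\quad k'<k\text{ and }P'\sim_kP_n,\qquad\text{or}\quad c_{k'}(P')\le(1+1/k)\,c_k(P_n).
\end{equation}
If $k'<k$, the sample lies in $A_{k'}(P')\subset A_k(P')$, so $P'\sim_kP_n$. If $k'\ge k$, the sample lies in $A_{k'}(P_n)\cap A_{k'}(P')$, so $P_n\sim_{k'}P'$. Since $k'\ge2$, property (\ref{e:rule}) holds for $P'$ at $k'$. Hence $c_{k'}(P')\le(1+1/k')c_{k'}(P_n)\le(1+1/k)c_k(P_n)$.

{\bf Step 2: limits along neighbors.}
Let $\mathcal N_{nk}$ be the set of $P'$ such that $P'\sim_kP''\sim_kP_n$ for some $P''\in\mathcal P_n$. It contains $P_n$ and all $P'\sim_kP_n$, because $\sim_k$ is reflexive. Take any $P_n'\in\mathcal N_{nk}$. Two applications of Lemma \ref{l:nb} show that $P_n'$ satisfies Assumption \ref{a:reg}(i). They also show that every subsequence has a further subsequence along which $(\mu_n'-\mu_n)/\sigma_n\to z\in\mathbb C$. Along it, Lemma \ref{l:clt} gives $(\hat\mu-\mu_n)/\sigma_n\leadsto\G+z$ under $P_n'$. Assumption \ref{a:reg}(ii) and the extended continuous mapping theorem yield
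\begin{equation}\label{e:lim}
r_n\{\Phi(\hat\mu)-\Phi(\mu_n')\}\leadsto L(\G+z)-L(z)\quad\text{under }P_n'.
\end{equation}
The choice $P_n'=P_n$ proves the first assertion of the theorem, since $L(0)=0$.

If $L$ is linear, the limit in (\ref{e:lim}) is $L(\G)$ whatever $z$ is. Let $q(u)$ be the $u$-quantile of $\|L(\G)\|$. By (F3), $q$ is positive and continuous on $(0,1)$. The sequence $P_n'$ was arbitrary, so
\begin{equation}\label{e:flat}
\sup_{P'\in\mathcal N_{nk}}|r_nc_k(P')-q(1-\lambda+\beta_k)|\to0 .
\end{equation}

{\bf Step 3: conclusion.}
By (\ref{e:flat}), for large $n$ every $P'\sim_kP_n$ satisfies (\ref{e:rule}) at $k$, and so has $k(P')\ge k$. This rules out the first case of (\ref{e:alt}). It also gives $k(P_n)\ge k$, so $P_n$ is retained on $A_k(P_n)$. On that event, for large $n$,
\[
\qu_{P_n}(\|\hat\tau-\tau\|;1-\lambda)\le\hat c\le(1+1/k)\,c_k(P_n).
\]
After multiplication by $r_n$, the two bounds converge to $q(1-\lambda)$ and $(1+1/k)q(1-\lambda+\beta_k)$. Since $P_n(A_k(P_n)^c)\le\beta_k$, letting $k\to\infty$ proves $r_n\hat c\to_p\mathcal C_\lambda$. The limit of the error probability follows from Slutsky's lemma and (F3).
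\end{proof}

\begin{proof}[Proof of Corollary \ref{c:dir}]
Let $\bar{\mathcal C}$ be the supremum in the statement, which we may assume finite. Since $\beta_1<\beta$, (\ref{e:lim}) gives $\limsup_n\sup_{P'\sim_kP_n}r_nc_1(P')\le\bar{\mathcal C}$ for each $k$. Every $c_{k'}$ is at most $c_1$. By (\ref{e:alt}), $r_n\hat c\le(1+1/k)\bar{\mathcal C}+o(1)$ on $A_k(P_n)$. Let $k\to\infty$.
\end{proof}

\subsection{Local Polynomial Weights}

\begin{lemma}\label{l:design}
Let the $X_i$ be i.i.d.\ with a density $f_X$ that is continuous and positive at zero. Let the kernel $K$ be bounded, nonnegative, continuous on $[-1,1]$ and zero elsewhere, with dilations of VC type. Let $\Gamma_\pm=\int_{\R_\pm}K(u)\mathbf r(u)\mathbf r(u)'du$ be positive definite, where $\mathbf r(u)=(1,u,\dots,u^p)'$. Use bandwidths $h_t=c(t)h$ with $0<\underline c\le c(t)\le\bar c$, where $h\to0$ and $nh\to\infty$. Take $I_\pm=\{i:0<\pm X_i\le\bar ch\}$ and $\sigma_n=(nh^{1+2v})^{-1/2}$. Then every subsequence has a further subsequence along which, almost surely, Assumption \ref{a:design}(i) and (iii) hold and $\{\omega_t\}$ is of VC type as required in (ii).
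\end{lemma}

\begin{proof}
The counts $N_\pm$ are binomial, so $N_\pm/(nh)\to_p\bar cf_X(0)$. Given $I_\pm$, the variables $|X_i|/h$ in a window are i.i.d., with a density converging uniformly to the uniform density on $[0,\bar c]$. The functions $u\mapsto(u/c)^lK(u/c)$, for $c\in[\underline c,\bar c]$ and $l\le2p$, form a bounded VC type class, and so do their pairwise products. By (F2), their window averages converge uniformly in probability. In particular, the Gram matrices $\hat\Gamma_t=(nh_t)^{-1}\sum_{i\in I_\pm}(K\mathbf r\mathbf r')(X_i/h_t)$ converge to $f_X(0)\Gamma_\pm$ uniformly in $t$. With $e_v$ selecting the coefficient of $u^v$,
\[
\omega_t(i)=v!\sqrt{N/(nh)}\;c(t)^{-1-v}\,e_v'\hat\Gamma_t^{-1}\mathbf r(X_i/h_t)K(X_i/h_t)\1\{i\in I_\pm\}.
\]
This is a combination of the preceding functions with bounded, uniformly convergent coefficients. The claims follow from (F1) on passing to an almost surely convergent subsequence.
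\end{proof}

\subsection{Proof of Corollary \ref{c:fqrd}}\label{p:cor}

\begin{proof}
We verify Assumption \ref{a:reg}(ii) for $\Phi(\mu)(\theta)=\inf\{y:J_1\mu(y,\theta)\ge0\}-\inf\{y:J_0\mu(y,\theta)\ge0\}$. Let $z_n\to z\in\mathbb C$. By Assumption FQRD(ii), $z_\pm(\cdot,d)$ is uniformly continuous on $\mathcal Y_d$. We have
\[
\sigma^{-1}J_d(\mu_n+\sigma z_n)(y,\theta)=\rho_n\{F_d(y)-\theta\}+J_dz_n(y,\theta).
\]
At $y=Q_d(\theta)+u/\rho_n$, this equals $uf_d(Q_d(\theta))+J_dz(Q_d(\theta),\theta)+o(1)$, uniformly in $\theta\in\Theta$ and bounded $u$. Since $F_d$ is monotone and $z_n$ is bounded, it is negative for all $u\le-C$ when $C$ and $n$ are large. The infimum is therefore
\[
Q_d(\theta)-\rho_n^{-1}\{Q_d'(\theta)J_dz(Q_d(\theta),\theta)+o(1)\},
\]
uniformly on $\Theta$. This gives (\ref{e:L}).
\end{proof}

\subsection{Proof of Theorem \ref{t:alg}}\label{p:alg}

Let $W(y,d)=\sum_iw_i[\1\{Y_i\le y,D_i=d\}-H_i(y,d)]$. The next lemma holds for arbitrary real weights. Its first part is an inequality of the type in Marcus and Zinn (1984).

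\begin{lemma}\label{l:ineq}
(a) For $\xi>0$, $\Pr(\|W\|>\sigma\sqrt{8\xi})\le8e^{-\xi}$.

(b) Let $W'$ be defined like $W$ from laws $H_i'$ with $\max_i\|H_i-H_i'\|\le\epsilon$. There is a coupling such that, for $\xi\ge3$,
\[
\Pr\big(\|W-W'\|>\sigma\sqrt{2\epsilon\xi}+2\bar w\xi\big)\le(8N+4)e^{-\xi}.
\]
\end{lemma}

\begin{proof}
(a) Fix $d$ and symmetrize with independent signs. Given the data, the symmetrized process runs through partial sums of independent symmetric variables, ordered by $Y_i$. L\'evy's inequality and $\cosh u\le e^{u^2/2}$ give $E\exp(t\|W(\cdot,d)\|)\le4\exp(2t^2\sigma^2)$. Apply Chernoff's bound and sum over $d$.

(b) Take independent uniforms $U_i$. Since $H_i(\infty,0)+H_i(\infty,1)=1$, we can generate $V_i$ so that, almost surely,
\[
\1\{Y_i\le y,D_i=0\}=\1\{U_i\le H_i(y,0)\},\qquad\1\{Y_i\le y,D_i=1\}=\1\{1-U_i\le H_i(y,1)\}.
\]
Generate $V_i'$ from the same $U_i$. We bound $W-W'$ from above for $d=0$, and suppress $d$. The other sign and the other value of $d$ are treated identically.

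The function $\Xi=\sum_i|w_i|(H_i+H_i')$ is nondecreasing, with values in $[0,2N\bar w]$. The sets $\{k\bar w\le\Xi<(k+1)\bar w\}$ split $(-\infty,\infty]$ into at most $2N+1$ intervals. Fix one of them. By monotonicity, the oscillations of all the $H_i$ and $H_i'$ on it, weighted by $|w_i|$, sum to at most $\bar w$. If $w_i\ge0$, let $u_i=\sup H_i$ and $u_i'=\inf H_i'$ over the interval. If $w_i<0$, interchange supremum and infimum. Throughout the interval,
\[
W-W'\le\sum_iw_i\big[\1\{U_i\le u_i\}-\1\{U_i\le u_i'\}-(u_i-u_i')\big]+\bar w .
\]
The summands are bounded by $\bar w$. Their total variance is at most $\sum_iw_i^2|u_i-u_i'|\le\sigma^2\epsilon+\bar w^2$. By (F4), except with probability $e^{-\xi}$, the right side is at most $\sigma\sqrt{2\epsilon\xi}+\bar w(\sqrt{2\xi}+\xi/3+1)$. The last bracket is at most $2\xi$ for $\xi\ge3$. A union bound over the $4(2N+1)$ cases completes the proof.
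\end{proof}

Below, $Z=\hat m-E\hat m$. Thus $Z_d(y,\theta)=(2d-1)\{W(y,d)-\theta W(\infty,d)\}$, and
\begin{equation}\label{e:dev}
\max\{\|\hat m-m\|,|\hat\pi-\pi|\}\le2\|W\|+4b .
\end{equation}
The suprema that follow are suprema of Borel functions over Borel sets, and so are universally measurable.

\begin{proof}[Proof of part (i)]
Let $j$ be the nonrandom index with $\pi\in\Pi_j$. Let $\hat H_\pm$ be the empirical version of $H_i$ in window $I_\pm$. Define the event
\[
\mathcal E=\{\|W\|\le\sigma\zeta_j\}\cap\{\|\hat H_\pm-H_i\|\le\epsilon_j\text{ for all }i\in I_\pm\text{ and both signs}\}.
\]
Apply Lemma \ref{l:ineq}(a) to the weights $w_i$, and to the weights $1/N_\pm$ in each window. With (\ref{e:model}), this gives $\Pr(\mathcal E^c)\le3\alpha_j$.

By the definition of a quantile, $m_d(y,\theta)\le0\le m_d(Q_d(\theta),\theta)$ for $y<Q_d(\theta)$. On $\mathcal E$, (\ref{e:dev}) therefore shows that $j$ is kept and that $Q_d(\theta)\in\mathcal I_{dj}(\theta)$ for all $\theta\in(0,1)$. It follows that the nonrandom quotient
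\[
l_d^\circ(\theta)=\{Q_d(\theta+\kappa_j)-Q_d(\theta-\kappa_j)\}/(2\kappa_j)
\]
lies in $\mathcal L_{dj}(\theta)$ for all $\theta\in\Theta$.

Write $Q=(Q_0,Q_1)$. The same sign conditions give $\Psi(m;Q(\theta),l^\circ(\theta),\theta)\le0$. The map $z\mapsto\Psi(z;q,l,\theta)$ is subadditive and bounded by $(l_0+l_1)\|z\|$. Hence
\[
\sup_{\theta\in\Theta}\Psi(\hat m;Q,l^\circ,\theta)\le T:=\sup_{\theta\in\Theta}\big\{\Psi(Z;Q,l^\circ,\theta)+4b(l_0^\circ+l_1^\circ)\big\}.
\]
So the band covers $\tau$ on $\mathcal E\cap\{T\le\hat c_j\}$.

Let $G$ be the distribution function of $T$, and let $G^*$ be that of $T_j^*$ given the data. Fix a sample in $\mathcal E$. Lemma \ref{l:ineq}(b), with $H_i'=\hat H_\pm$, couples $Z^*$ with a fresh copy $Z^\circ$ of $Z$ so that $\|Z^*-Z^\circ\|\le2\eta_j$ with probability at least $1-\alpha_j$. When this happens, the value of $T$ at $Z^\circ$ is at most $T_j^*$, because $(Q,l^\circ)$ is feasible in Step 3 of the algorithm. Thus $G^*\le G+\alpha_j$ on $\mathcal E$.

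Without changing its joint law with the data, we may write $\hat c_j=(G^*)^{-1}(U)$. Here $U$ is the $B_j$-th smallest of $B$ independent uniforms, independent of the data, and $U=1$ with $\hat c_j=\infty$ if $B_j=B+1$. On $\mathcal E$ we get $\hat c_j\ge G^{-1}(U-\alpha_j)$, and this bound is independent of $T$. Since $EU=B_j/(B+1)$,
\[
\Pr(\mathcal E\cap\{T>\hat c_j\})\le1-EU+\alpha_j\le\lambda-3\alpha_j .
\]
Adding $\Pr(\mathcal E^c)$ proves the claim.
\end{proof}

\begin{proof}[Proof of part (ii)]
By Lemma \ref{l:ineq}(a), the right side of (\ref{e:dev}) is at most $C\sigma$ with probability at least $1-\epsilon$. Work on this event. Since $R_j\le C\sigma\sqrt{\log(j+1)}$, any kept $j\ge2$ satisfies $2^j\le\rho+C\sqrt{\log(j+1)}$. Every kept $j$ therefore has $2^j\le C(1+\rho)$ and $R_j\le C\sigma\Lambda$.

Let $e=C\Lambda/\rho$ with $C$ large. If $\hat m_d(y,\theta)\ge-R_j$, then $F_d(y)\ge\theta-e$. If $\hat m_d(y,\theta)\le R_j$, then $F_d(y)<\theta+e$. Hence
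\begin{equation}\label{e:loc}
\mathcal I_{dj}(\theta)\subset[Q_d(\theta-e),Q_d(\theta+e)],
\end{equation}
and the claim follows.
\end{proof}

\begin{proof}[Proof of part (iii)]
{\bf Step 1: the kept indices.}
Let $\pi_n\in\Pi_{j_n}$. By (\ref{e:dev}), $\|\hat m-m\|=O_p(\sigma)$ and $\hat\pi/\sigma=\rho_n+O_p(1)$. Also $R_j/\sigma\asymp\sqrt{\log(j+1)}=o(2^j)$. So, with probability tending to one, $j_n$ is kept and every kept $j$ has $|j-j_n|\le1$. It suffices to study each of these three nonrandom sequences $j$.

For them, $\alpha_j\to0$, $\kappa_j\asymp\rho_n^{-1/2}$ and $R_j\asymp\sigma\Lambda$. The Cauchy--Schwarz inequality gives $\sigma^2\ge1/N$. Hence $\rho_n\le\sqrt N$ and $\xi_j=O(\log N)$. Together with $\delta\log N\to0$ and $\bar w\le C\sigma/\sqrt N$, this gives $\eta_j=o(\sigma)$.

{\bf Step 2: localization.}
Since $R_j/\sigma\to\infty$, we have $\|\hat m-m\|\le R_j$ with probability tending to one. On this event $\mathcal I_{dj}(\theta)$ contains $Q_d(\theta)$, and (\ref{e:loc}) holds with $e=3R_j/\pi_n\asymp\Lambda/\rho_n$. Near $\Theta$, the derivative $Q_d'$ is bounded and H\"older with some exponent $\gamma\in(0,1]$. Thus $\mathcal L_{dj}(\theta)$ is nonempty. Uniformly in $\theta\in\Theta$, $q_d\in\mathcal I_{dj}(\theta)$ and $l_d\in\mathcal L_{dj}(\theta)$,
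\begin{equation}\label{e:ql}
q_d-Q_d(\theta)=O(\Lambda/\rho_n),\qquad l_d-Q_d'(\theta)=O\big(\kappa_j^\gamma+\Lambda/(\rho_n\kappa_j)\big)=o(1/\Lambda).
\end{equation}

{\bf Step 3: linearization.}
By Lemma \ref{l:clt}, $Z_d/\sigma\leadsto J_d\G$ jointly in $d$, and the limit is continuous on $\mathcal Y_d\times\Theta$. The error in linearizing $m_d$ over $\mathcal I_{dj}(\theta)$ is $O(\pi_n(\Lambda/\rho_n)^{1+\gamma})=o(\sigma)$. Uniformly over the same sets, both $\hat m_d(q_d,\theta)$ and $\hat m_d(q_d-,\theta)$ therefore equal
\[
\pi_n\{q_d-Q_d(\theta)\}/Q_d'(\theta)+Z_d(Q_d(\theta),\theta)+O(b)+o_p(\sigma).
\]
The estimate $\hat Q_d(\theta)$ lies in $\mathcal I_{dj}(\theta)$ and satisfies $\hat m_d(\hat Q_d-,\theta)\le0\le\hat m_d(\hat Q_d,\theta)$. So the sum of the first two terms is $O(b)+o_p(\sigma)$ at $q_d=\hat Q_d(\theta)$. Subtracting this sum, the display becomes
\[
\pi_n\{q_d-\hat Q_d(\theta)\}/Q_d'(\theta)+O(b)+o_p(\sigma),
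\]
which is $O_p(\sigma\Lambda)$. Combining with (\ref{e:ql}) gives, uniformly,
\begin{equation}\label{e:psi}
\Psi(\hat m;q,l,\theta)=\pi_n|q_1-q_0-\hat\tau(\theta)|+O(b)+o_p(\sigma).
\end{equation}

{\bf Step 4: the critical value.}
The resampling laws $\hat H_\pm$ satisfy Assumption \ref{a:model}(ii)--(iii) with $\delta_n=0$. By Lemma \ref{l:ineq}(a), they satisfy Assumption \ref{a:reg}(i) in probability, with the same limits. Applying Lemma \ref{l:clt} along almost surely convergent subsequences shows that $Z_d^*/\sigma\leadsto J_d\G$ jointly in $d$, conditionally on the data, in probability. By (\ref{e:ql}) and $\eta_j=o(\sigma)$, the statistic $T_j^*/\sigma$ is within $O(b/\sigma)$ of a variable whose conditional law converges to that of $\|L(\G)\|$. Since $B\to\infty$ and $\alpha_j\to0$, (F3) gives
\[
\hat c_j=\sigma\mathcal C_\lambda+O(b)+o_p(\sigma).
\]

{\bf Step 5: the endpoints.}
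By (\ref{e:psi}) and Step 4, every pair accepted at some $\theta\in\Theta$ satisfies
\[
\rho_n|q_1-q_0-\hat\tau(\theta)|\le\mathcal C_\lambda+O(b/\sigma)+o_p(1).
\]
This proves the bound on the width, and the outer bound on the endpoints when $b=o(\sigma)$.

For the inner bound, let $b=o(\sigma)$ and fix $u$ with $|u|<\mathcal C_\lambda$. Take $q_0=\hat Q_0(\theta)$ and $q_1=\hat Q_1(\theta)+u/\rho_n$. By Step 3, $q_1-Q_1(\theta)=O_p(1/\rho_n)$ uniformly on $\Theta$. Hence $|\hat m_1(q_1,\theta)|=O_p(\sigma)$, which is at most $R_{j_n}$ with probability tending to one. In that case $q_1\in\mathcal I_{1j_n}(\theta)$. By (\ref{e:psi}), with probability tending to one these pairs are accepted at all $\theta\in\Theta$.

The limit of the coverage probability now follows from Corollary \ref{c:fqrd} and (F3).
\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}\label{p:lower}

\begin{proof}
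We use a two-point argument. Let $e=\pm c\min\{1,h_*^{p+1}/\pi\}$ with $c\le a/4$. Choose a smooth function $\varphi:\R\to[0,1]$ supported in $[-1,1]$ with $\varphi(0)=1$. Put
\[
\chi_e(u)=\frac{\1\{u>\theta+e\}}{1-\theta-e}-\frac{\1\{u\le\theta+e\}}{\theta+e}.
\]
Then $\int_0^1\chi_e=0$, $|\chi_e|\le4/(3a)$ and $|\int_0^u\chi_e|\le1$.

Change the benchmark for compliers only. Given $X=x$, let their rank $U$ have density $1+e\varphi(x/h_*)\chi_e$ under treatment, and density $1-e\varphi(x/h_*)\chi_{-e}$ under control. Both densities are at least $2/3$. At $x=0$, their $\theta$-quantiles are $\theta+e$ and $\theta-e$. The new quantile effect at $\theta$ is therefore $Q_1(\theta+e)-Q_0(\theta-e)$.

On each side of the cutoff, $\Pr(Y\le y,D=d\mid X=x)$ changes by $\pi e\varphi(x/h_*)$ times a number in $[-1,1]$ that does not depend on $x$. Since $\pi|e|\le ch_*^{p+1}$ and $h_*\le1$, the new design lies in $\mathcal S(M)$ for small $c$.

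The law of $(U_i,D_i)$ changes only if $|x_i|\le h_*$. It changes only at $D_i=1$ on the right and at $D_i=0$ on the left, where the benchmark density is $(1+\pi)/2\ge1/2$. Each such observation thus contributes at most $4(\pi e/a)^2$ in chi-square divergence. The Kullback--Leibler divergence between the two samples is at most
\[
4C_0c^2nh_*^{2p+3}/a^2=4C_0c^2/a^2 .
\]
By Pinsker's inequality, their total variation distance is at most $\epsilon/2$ for small $c$.

Under the benchmark, $\mathcal A(\theta)$ therefore contains $Q_1(\theta+e)-Q_0(\theta-e)$ with probability at least $1-\lambda-\epsilon/2$. Apply this to both signs of $e$, and use that $\mathcal A(\theta)$ is an interval.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Armstrong, T. and M. Koles\'ar (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86.
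\item Berger, R. and D. Boos (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89.
\item Bertanha, M. and M. Moreira (2020). Impossible inference in econometrics: theory and applications. \emph{J. Econometrics} 218.
\item Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Calonico, S., M. Cattaneo and R. Titiunik (2014). Robust nonparametric confidence intervals for regression-discontinuity designs. \emph{Econometrica} 82.
\item Chaudhuri, S. and E. Zivot (2011). A new method of projection-based inference in GMM with weakly identified nuisance parameters. \emph{J. Econometrics} 164.
\item Chernozhukov, V., D. Chetverikov and K. Kato (2014). Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.} 42.
\item Chernozhukov, V., I. Fern\'andez-Val, B. Melly and K. W\"uthrich (2020). Generic inference on quantile and quantile effect functions for discrete outcomes. \emph{J. Amer. Statist. Assoc.} 115.
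\item Chiang, H., Y.-C. Hsu and Y. Sasaki (2019). Robust uniform inference for quantile treatment effects in regression discontinuity designs. \emph{J. Econometrics} 211. arXiv:1702.04430.
\item Davydov, Y., M. Lifshits and N. Smorodina (1998). \emph{Local Properties of Distributions of Stochastic Functionals}. American Mathematical Society.
\item Dufour, J.-M. (2006). Monte Carlo tests with nuisance parameters. \emph{J. Econometrics} 133.
\item Fang, Z. and A. Santos (2019). Inference on directionally differentiable functions. \emph{Rev. Econ. Stud.} 86.
\item Feir, D., T. Lemieux and V. Marmer (2016). Weak identification in fuzzy regression discontinuity designs. \emph{J. Bus. Econ. Statist.} 34.
\item Feng, X., Z. Zhu and X. Chen (2026). Doubly robust inference for the quantile treatment effect under unmeasured confounding. arXiv:2612.12478.
\item Frandsen, B., M. Fr\"olich and B. Melly (2012). Quantile treatment effects in the regression discontinuity design. \emph{J. Econometrics} 168.
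\item Ishihara, T., M. Sawada and K. Yata (2025). Optimal estimation for regression discontinuity design with binary outcomes. arXiv:2509.18857.
\item Kamat, V. (2018). On nonparametric inference in the regression discontinuity design. \emph{Econometric Theory} 34.
\item Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35.
\item Ma, J., Y. Sasaki and Z. Yu (2026). Generic covariate adjustment for regression discontinuity designs. arXiv:2609.29249.
\item Marcus, M. and J. Zinn (1984). The bounded law of the iterated logarithm for the weighted empirical distribution process in the non-i.i.d.\ case. \emph{Ann. Probab.} 12.
\item Noack, C. and C. Rothe (2024). Bias-aware inference in fuzzy regression discontinuity designs. \emph{Econometrica} 92.
\item Pollard, D. (1990). \emph{Empirical Processes: Theory and Applications}. Institute of Mathematical Statistics.
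\item Qu, Z. and J. Yoon (2019). Uniform inference on quantile effects under sharp regression discontinuity designs. \emph{J. Bus. Econ. Statist.} 37.
\item Romano, J. and M. Wolf (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Ann. Statist.} 28.
\item Schindl, K. and L. Wasserman (2026). Distributional discontinuity design. arXiv:2602.19290.
\item van der Vaart, A. and J. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Van Dijcke, D. (2025). Regression discontinuity design with distribution-valued outcomes. arXiv:2504.03992.
\item Woutersen, T. and J. Ham (2013). Calculating confidence intervals for continuous and discontinuous functions of parameters. cemmap working paper.
\end{list}

\end{document}
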